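\documentclass[final,letterpaper]{siamltex}
\usepackage{amsmath,amssymb}

\def\x{\mathbf{x}}
\def\b{\mathbf{b}}
\def\c{\mathbf{c}}
\def\z{\mathbf{z}}
\def\0{\mathbf{0}}
\def\1{\mathbf{1}}
\def\A{\mathbf{A}}
\def\J{{\cal J}}
\def\vin{\mathit{in}}
\def\vout{\mathit{out}}
\def\NPP{\mathrm{NP}\subseteq\mathrm{P/poly}}

\title{Frugality Gaps for the Min Benchmark in $k$-Flow Set System Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study truthful auctions for buying $k$ edge-disjoint paths, the basic example of a totally unimodular set system auction. Against the max benchmark, the optimal frugality ratio is known to be $\alpha/k$, where $\alpha$ is an eigenvalue associated with the network. Against the min benchmark of Karlin, Kempe and Tamir, it has been known only to within a factor of $k+1$. We show that a polynomial part of this gap is inherent. On some networks, every truthful mechanism, even a randomized one, has ratio $\Omega(k^{1/3})\cdot\alpha/k$ against the min benchmark. Unless $\NPP$, no polynomial time truthful mechanism is within a factor $k^{1/3-\epsilon}$ of optimal on all networks. For the largest monotone lower bound on the min benchmark, we prove both statements with a factor $\Omega(k)$, which is tight up to a constant.
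\end{abstract}

\section{Introduction}\label{sec:intro}
In a {\it set system auction}, a customer hires a feasible team from a set of agents whose costs are private. A {\it truthful} mechanism pays the winners enough that no agent gains by misreporting her cost. Its {\it frugality ratio} \cite{at,kkt} is the worst case ratio of its total payment to a benchmark. Karlin, Kempe and Tamir \cite{kkt} proposed the {\it min benchmark} $\nu$, the payment in the cheapest equilibrium of a first price auction. They set the goal of finding {\it competitive} mechanisms, whose ratio on every set system of a class is within a constant factor of the best possible for that system, and they reached it for the purchase of a single path. The {\it max benchmark} $\mu$ of \cite{egg} uses the most expensive equilibrium instead.

The {\it $k$-flow auction problem}, in which the customer buys $k$ edge-disjoint paths, was taken up in \cite{cegp} and \cite{ksm}. For the max benchmark it is solved: the {\it pruning-lifting mechanism} has ratio $\alpha/k$, where $\alpha$ is an eigenvalue associated with the network, and this is optimal \cite{cegp}. For the min benchmark, the optimal ratio is only shown to lie between $\alpha/k$ and $(k+1)\alpha/k$. It is asked in \cite[Section 5]{cegp} whether a better truthful mechanism exists. It is also observed there that a different pruning rule would attain $\alpha/k$ if the agents were honest, but that this rule is not truthful. Adler and Hochbaum \cite{ah} extended the underlying bounds on both benchmarks to totally unimodular systems, and found an exact formula for $\mu$.

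Our goal is to decide whether the solution for the max benchmark has a counterpart for the min benchmark. We show that the eigenvalue does not determine the optimal ratio up to a constant and that, unless $\NPP$, there is no efficient competitive mechanism. Since $k$-flows form a totally unimodular system, both obstacles are present in the framework of \cite{ah} as well.

\subsection{Contributions}
All our lower bounds hold for randomized mechanisms that are only truthful in expectation.

For the min benchmark, we construct acyclic networks on which every truthful mechanism has ratio $\Omega(k^{1/3})\cdot\alpha/k$ (Theorem \ref{th:gap}). Thus the optimal ratios for the two benchmarks can differ by a polynomial factor. We then prove that, unless $\NPP$, no polynomial time truthful mechanism is $k^{1/3-\epsilon}$-competitive, even on acyclic networks (Theorem \ref{th:hard}). Here $k$ is part of the input. This holds although a cheapest feasible set can be found by linear programming.

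It is shown in \cite{ck} that computing $\nu$ is NP-hard. We prove that approximating it within $k^{1-\epsilon}$ is NP-hard (Theorem \ref{th:approx}). The factor $k+1$ achieved by $\mu$ is therefore nearly the best possible.

The lower bounds on $\nu$ in \cite{cegp} and \cite{ah} are nondecreasing in the costs. We observe that the bound of \cite{cegp} is the largest one with this property, and call it the {\it monotone benchmark}. For this benchmark we prove both the gap and, on general directed networks, the hardness result with a factor $\Omega(k)$ (Theorem \ref{th:mono}). These match the upper bound $k+1$ up to a constant. For $\nu$ itself, we do not determine where between $1/3$ and $1$ the true exponents lie.

\subsection{Notation and Preliminaries}
A {\it network} is a directed multigraph $G$ with a source $s$ and a sink $t$. Vectors are written in boldface. For a cost vector $\c\geq\0$ and an edge set $X$, we write $c(X)=\sum_{e\in X}c_e$. The incidence vector of $X$ is $\chi_X$, and $\chi_e=\chi_{\{e\}}$. An $s$--$t$ {\it cut} is the set of edges leaving a vertex set that contains $s$ but not $t$.

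A {\it $k$-flow} is an edge set whose incidence vector is an $s$--$t$ flow of value $k$. We denote by $\J$ the set of acyclic $(k+1)$-flows. Each $J\in\J$ is a union of $k+1$ edge-disjoint $s$--$t$ paths, and deleting any $s$--$t$ path from $J$ leaves a $k$-flow. One edge or path {\it precedes} another in $J$ if its last vertex reaches the first vertex of the other in $J$. The two are then {\it comparable}. Pairwise comparable edges of $J$ lie on a common $s$--$t$ path of $J$.

\section{The $k$-Flow Auction Problem}\label{sec:model}
The agents are the edges of $G$, and a set is {\it feasible} if it contains a $k$-flow. The cost of a cheapest feasible set is
\[
 \phi(k)=\min\{\c\x \mid \A\x=k\b,\;\; \0\leq\x\leq\1\},
\]
where $\A$ is the node-edge incidence matrix and $\b$ has entry $1$ at $s$, entry $-1$ at $t$, and zeros elsewhere. We assume that the system is {\it monopoly-free}, that is, $\J\neq\emptyset$.

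A mechanism, possibly randomized, receives a bid vector $\c$, selects a feasible set, and makes payments. Let $\pi_e(\c)$ be the probability that $e$ is selected, let $p_e(\c)$ be its expected payment, and let $P(\c)=\sum_e p_e(\c)$. The mechanism is {\it truthful} if
\[
 p_e(\c)-c_e\pi_e(\c)\;\geq\;\max\{0,\;p_e(\c')-c_e\pi_e(\c')\}
\]
whenever $\c'$ differs from $\c$ only at $e$. In particular, expected payments are nonnegative, and
\begin{equation}\label{eq:pay}
 c_f=0\quad\Longrightarrow\quad p_f(\c)\;\geq\;p_f(\c+\chi_f)\;\geq\;\pi_f(\c+\chi_f).
\end{equation}

Let $S$ be a cheapest feasible set, and consider the price vectors $\z$ such that
\begin{align}
 &z_e\geq c_e \mbox{ for } e\in S,\qquad z_e=c_e \mbox{ for } e\notin S,\label{eq:b1}\\
 &z(S)\leq z(T) \mbox{ for every feasible } T,\label{eq:b2}\\
 &\mbox{for every } e\in S \mbox{ there is a feasible } T \mbox{ with } e\notin T \mbox{ and } z(T)=z(S).\label{eq:b3}
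\end{align}
The min benchmark $\nu(\c)$ and the max benchmark $\mu(\c)$ are the minimum and the maximum of $z(S)$ over these vectors. Our arguments apply to any choice of $S$. The monotone benchmark is
\[
 \eta(\c)=k\,\delta(\c),\qquad\mbox{where}\quad
 \delta(\c)=\min_{J\in\J}\;\max\{c(D)\mid D \mbox{ is an $s$--$t$ path in } J\}.
\]

For $\beta\in\{\mu,\nu,\eta\}$, the {\it $\beta$-ratio} of a mechanism is the least $\rho$ such that $P(\c)\leq\rho\,\beta(\c)$ for all $\c$. Let $\Phi_\beta$ be the infimum of the $\beta$-ratios of deterministic truthful mechanisms for the given $G$ and $k$. As in \cite{cegp}, their payments are taken to be measurable. A mechanism is {\it $\rho$-competitive} for $\beta$ on a class of instances if its $\beta$-ratio is at most $\rho\,\Phi_\beta$ on each of them.

The {\it dependency graph} of a union $J$ of $k+1$ edge-disjoint $s$--$t$ paths has the edges of $J$ as its vertices. Two of them are adjacent if every feasible subset of $J$ contains one of the two. Let $\alpha$ be the largest adjacency eigenvalue of any such graph. We use the following known results.

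\medskip
\begin{proposition}[\cite{cegp,ah}]\label{pr:known}
{\rm (a)} $\eta(\c)\leq\nu(\c)\leq\mu(\c)\leq(k+1)\eta(\c)$.

{\rm (b)} $\Phi_\mu=\alpha/k$, and the pruning-lifting mechanism attains this ratio.
\end{proposition}
\medskip

The first inequality is Lemma 5.3 of \cite{cegp}. The last follows from the formula $\mu=k[\phi(k+1)-\phi(k)]$ of \cite{ah}, since $\phi(k+1)\leq(k+1)\delta(\c)$. Part (b) is Theorem 5.6 of \cite{cegp} together with the lower bound in Section 6 of that paper. Hence
\begin{equation}\label{eq:chain}
 \alpha/k\;=\;\Phi_\mu\;\leq\;\Phi_\nu\;\leq\;\Phi_\eta\;\leq\;(k+1)\,\alpha/k ,
\end{equation}
and pruning-lifting, which runs in polynomial time, is $(k+1)$-competitive for both $\nu$ and $\eta$. The next proposition explains the name of $\eta$.

\medskip
\begin{proposition}\label{pr:envelope}
$\eta(\c)=\min_{\c'\geq\c}\nu(\c')$. Consequently, $\eta$ is the largest nondecreasing function bounded above by $\nu$.
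\end{proposition}
\medskip
\begin{proof}
If $\c'\geq\c$, then $\nu(\c')\geq\eta(\c')\geq\eta(\c)$. Conversely, let $J$ attain $\delta=\delta(\c)$, and let $y(v)$ be the largest cost of an $s$--$v$ path in $J$. Set $c'_e=y(v)-y(u)$ for $e=(u,v)\in J$, and $c'_e=\max\{c_e,\delta\}$ for $e\notin J$. Then $\c'\geq\c$. Under $\c'$, every $s$--$t$ path costs at least $\delta$, and those in $J$ cost exactly $\delta$. So $\z=\c'$ satisfies (\ref{eq:b1})--(\ref{eq:b3}) for $\c'$, with value $k\delta$. \qquad
\end{proof}

\section{Staged Networks}\label{sec:staged}
Our networks are built from $r$ stages in series. One costly edge in a stage forces a mechanism, on average, to pay a premium to many edges of that stage, and these premiums add up over the stages. The benchmark does not add up, because some $(k+1)$-flow routes the $r$ costly edges so that no path contains two of them. Each $(k+1)$-flow can isolate only a small part of the network in this way, which keeps $\alpha$ small. In this section we derive the consequences of these features. The networks are constructed in Section \ref{sec:bench}.

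Let $r,m,\ell$ be positive integers. Suppose that $G$ has distinguished vertices $s=v_0,v_1,\ldots,v_r$ and edge-disjoint {\it links} $L_{ij}$, for $1\leq i\leq r$ and $1\leq j\leq 2m$. A link is a path of $\ell$ edges whose inner vertices meet no other edges. The links $L_{i1},\ldots,L_{i,2m}$ belong to {\it stage} $i$. The edges of the first $m$ of them form one {\it half} of the stage, and the edges of the last $m$ form the other half. Edges outside the links are {\it auxiliary}, and $n_0$ is their number. A link of stage $i$ is {\it detached} in $J\in\J$ if its last vertex does not reach $v_i$ in $J$. We call $G$ a {\it staged network} if the following conditions hold.
\begin{description}
\item[(S1)] Any two edges in opposite halves of a stage lie in a common $s$--$t$ cut of $k+1$ edges.
\item[(S2)] In every $J\in\J$, the vertex $v_{i-1}$ reaches $v_i$ and the first vertex of every link of stage $i$.
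\item[(S3)] In every $J\in\J$, at most two links of each stage are detached, and no detached link precedes another link.
\end{description}
By (S1), every $J\in\J$ contains all the links, and every feasible set contains one of any two edges in opposite halves of a stage. By (S2), a link that is not detached precedes all links of later stages.

Each staged network comes with a {\it background} cost vector $\c^0$ that is zero on the links. A {\it test vector} has the form $\c=\c^0+\sum_{i=1}^r\chi_{e_i}$, where $e_i$ is a link edge of stage $i$. The following bound uses the comparison of pairs of agents from \cite{ess,kkt}.

\medskip
\begin{proposition}\label{pr:payment}
For every truthful mechanism on a staged network, some test vector $\c$ has $P(\c)\geq rm\ell/2$.
\end{proposition}
\medskip
\begin{proof}
Given a test vector $\c$, let $f_i$ be a uniformly random edge of the half opposite to $e_i$. This half has $m\ell$ edges, so (\ref{eq:pay}) gives
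\begin{equation}\label{eq:sum}
 P(\c)\;\geq\; m\ell\sum_{i=1}^r \mathbb{E}_{f_i}\,\pi_{f_i}(\c+\chi_{f_i}).
\end{equation}
Now fix the edges $e_{i'}$ with $i'\neq i$, and choose $e_i$ uniformly as well. Exchanging $e_i$ and $f_i$ changes neither their joint distribution nor the vector $\c+\chi_{f_i}$. At least one of the two is always selected. Hence
\begin{equation}\label{eq:half}
 \mathbb{E}_{e_i,f_i}\,\pi_{f_i}(\c+\chi_{f_i})\;\geq\;1/2 .
\end{equation}
Averaging (\ref{eq:sum}) over all test vectors completes the proof. \qquad
\end{proof}

\medskip
\begin{proposition}\label{pr:alpha}
An acyclic staged network with $m=r^2$ and $\ell\geq n_0$ has $\alpha\leq 8m\ell$.
\end{proposition}
\medskip
\begin{proof}
Since $G$ is acyclic, every union $J$ of $k+1$ edge-disjoint $s$--$t$ paths belongs to $\J$. Comparable edges are not adjacent in its dependency graph, because we can delete an $s$--$t$ path through both. Let $Z$ consist of the auxiliary edges of $J$ and the edges of its detached links. Then $|Z|\leq n_0+2r\ell\leq 3r\ell$ and $|J|\leq 3rm\ell$. Two edges outside $Z$ can be adjacent only if they belong to the same stage. So, for a unit vector $(y_e)_{e\in J}$, the quadratic form of the adjacency matrix is at most
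\[
 \sum_{i=1}^r\Big(\sum_{e\text{ in stage }i}|y_e|\Big)^2
 +2\Big(\sum_{e\in Z}|y_e|\Big)\Big(\sum_{e\in J}|y_e|\Big).
\]
By the Cauchy--Schwarz inequality, this is at most $2m\ell+2\sqrt{|Z||J|}\leq 2m\ell+6r\sqrt m\,\ell=8m\ell$. \qquad
\end{proof}
\medskip

We show next that a mechanism can pay much less if only one link of each stage can be detached, and the mechanism knows which. Suppose that one link of each stage is {\it marked}, and consider the following condition.
\begin{description}
\item[(S4)] No unmarked link is detached in any $J\in\J$. Two unmarked links that are comparable in one member of $\J$ are comparable in all members.
\end{description}
The mechanism below follows the scheme of \cite{kkt,cegp,ksm}, which prunes the network and then scales the bids. Its scaling factors are determined by the marks.

\medskip
\begin{proposition}\label{pr:informed}
Suppose that a staged network with $m=r^2$ and $\ell\geq(k+1)rn_0$ satisfies {\rm (S4)}. Then $\Phi_\nu\leq\Phi_\eta\leq 16m\ell/k$.
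\end{proposition}
\medskip
\begin{proof}
Set $w_e=1$ on unmarked links, $w_e=r$ on marked links, and $w_e=(k+1)r$ on auxiliary edges. Given bids $\c$, choose $J\in\J$ minimizing $c(J)$. Then choose an $s$--$t$ path $D$ in $J$ maximizing $\sum_{f\in D}c_f/w_f$. Break ties by fixed orders, and select $J\setminus D$. If a winner lowers her bid, then neither $J$ nor $D$ changes. The rule is therefore monotone, and paying each winner the supremum of her winning bids makes it truthful.

Let $N(e)$ be the set of edges of $J\setminus\{e\}$ that are incomparable with $e$ in $J$. For a winner $e$, some $s$--$t$ path of $J$ contains both $e$ and $D\setminus N(e)$. If $e$ also wins with a bid $u\geq c_e$, then the same $J$ and $D$ are chosen at that bid. The maximality of $D$ then gives $u/w_e\leq\sum_{f\in D\cap N(e)}c_f/w_f$. Summing over the winners,
\begin{equation}\label{eq:upper}
 P(\c)\;\leq\;\sum_{f\in D}c_f\,\frac{w(N(f))}{w_f}.
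\end{equation}

The marked links have total weight $m\ell$, and the auxiliary edges have total weight at most $m\ell$. The unmarked links of a stage have total weight at most $2m\ell$. Thus $w(N(f))\leq 4rm\ell$ for every $f$. If $f$ lies on a link that is not detached, then by (S2) and (S4) it is comparable with all unmarked links of other stages. In that case $w(N(f))\leq 4m\ell$.

Let $J^*$ attain $\delta=\delta(\c)$. Every link lies in $J^*$, and so costs at most $\delta$. We split the sum in (\ref{eq:upper}) into four parts.
\begin{description}
\item[(a)] The unmarked links on $D$ are pairwise comparable in $J$. By (S4), they lie on one path of $J^*$, so their total cost is at most $\delta$. They contribute at most $4m\ell\delta$.
\item[(b)] At most $r$ links on $D$ are marked and not detached. They contribute at most $r\delta\cdot 4m\ell/r=4m\ell\delta$.
\item[(c)] By (S3), at most one link on $D$ is detached. It is marked, and contributes at most $\delta\cdot 4rm\ell/r=4m\ell\delta$.
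\item[(d)] The auxiliary edges on $D$ cost at most $c(J)\leq c(J^*)\leq(k+1)\delta$. They contribute at most $(k+1)\delta\cdot 4rm\ell/((k+1)r)=4m\ell\delta$.
\end{description}
Hence $P(\c)\leq 16m\ell\delta=(16m\ell/k)\,\eta(\c)$. \qquad
\end{proof}
\medskip

A competitive mechanism must therefore treat marked and unmarked links differently. We now turn this into an algorithm for recognizing the marks. The last step of the proof is the standard minimax argument for circuits, as in \cite{imp}.

Let $\Lambda$ be a language and let $\beta\in\{\nu,\eta\}$. A {\it $\beta$-encoding} of $\Lambda$ specifies, for each $n$, parameters $k,r,m=r^2,\ell$ bounded by a polynomial in $n$. It maps, in polynomial time, each $r\times 2m$ array $(I_{ij})$ of $n$-bit strings to a staged network with these parameters and a background vector, where $\ell\geq(k+1)rn_0$. It must also have the following property. Suppose that each row of the array has exactly one entry in $\Lambda$, and mark the corresponding links. Then (S4) holds, and $\beta(\c)\leq k$ for every test vector whose edges $e_i$ all lie on marked links.

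\medskip
\begin{proposition}\label{pr:circuits}
Suppose that $\Lambda$ has a $\beta$-encoding, and that a polynomial time truthful mechanism is $(r/64)$-competitive for $\beta$ on the networks of this encoding for all large $n$. Then $\Lambda\in\mathrm{P/poly}$.
\end{proposition}
\medskip
\begin{proof}
Fix a large $n$. Let $\Lambda_1$ and $\Lambda_0$ be the sets of $n$-bit strings inside and outside $\Lambda$. We may assume that both are nonempty. Take any distribution on $\Lambda_0\times\Lambda_1$, with marginals ${\cal D}_0$ and ${\cal D}_1$.

Consider the following test for a string $I$. Choose a stage $i$, the positions of $e_1,\ldots,e_r$, and the position of an edge $f_i$ in the half opposite to $e_i$, all uniformly. Put $I$ in the array entry of the link containing $e_i$. For each $i'\neq i$, put an independent sample from ${\cal D}_1$ in the entry of the link containing $e_{i'}$. Fill the remaining entries with independent samples from ${\cal D}_0$. Build the network and the test vector $\c$, run the mechanism on $\c+\chi_{f_i}$, and output $1$ if $f_i$ is selected and $0$ otherwise.

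If $I$ is drawn from ${\cal D}_0$, then row $i$ consists of independent samples from ${\cal D}_0$. Given $i$, the array and the other edges $e_{i'}$ are then independent of $(e_i,f_i)$. By (\ref{eq:half}), the output is $1$ with probability at least $1/2$.

If $I$ is drawn from ${\cal D}_1$, then the array and $\c$ are jointly independent of $i$. Each row has exactly one entry in $\Lambda$, and $e_1,\ldots,e_r$ lie on the marked links. By Proposition \ref{pr:informed},
\[
 P(\c)\;\leq\;\frac{r}{64}\cdot\frac{16m\ell}{k}\cdot\beta(\c)\;\leq\;\frac{rm\ell}{4}.
\]
By (\ref{eq:sum}), the output is $1$ with probability at most $1/4$.

Fixing the samples and all other random choices suitably, we obtain a deterministic circuit $C$ with $\mathbb{E}[C(I_0)-C(I_1)]\geq 1/4$, where $(I_0,I_1)$ has the given distribution. Its size is bounded by a polynomial that does not depend on the distribution. By the minimax theorem, there is a single distribution over such circuits with $\mathbb{E}_C[C(I_0)-C(I_1)]\geq 1/4$ for every pair in $\Lambda_0\times\Lambda_1$. By Hoeffding's inequality and a union bound, some list of $O(n)$ circuits has average within $1/10$ of $\mathbb{E}_C\,C(I)$ for all $2^n$ strings $I$. Comparing this average with a fixed threshold decides membership in $\Lambda$. \qquad
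\end{proof}

\section{Benchmark Problems}\label{sec:bench}
It remains to construct staged networks in which test vectors have a small benchmark. In both constructions below, $n_0$ does not depend on $\ell$. The conditions on $\ell$ in Section \ref{sec:staged} can therefore be met by choosing $\ell$ last.

\subsection{The Min Benchmark Problem}\label{sec:min}
In \cite{egg}, a diamond graph is used to show that $\mu$ can be twice $\nu$ for a single path. There, the second unit of flow displaces the first from the middle edge. We attach a similar device to every link.

A {\it switch} is an acyclic multigraph $W$ with two distinguished vertices, $\vin$ and $\vout$. Each edge is either {\it loaded}, with cost $0$, or {\it idle}, with cost $0$ or $1$. Let $R_0$ be the set of loaded edges. A {\it rerouting} is an edge set $R$ such that $\chi_R-\chi_{R_0}$ has net outflow $1$ at $\vin$, $-1$ at $\vout$, and $0$ elsewhere. The switch is {\it closed} if $\vin$ reaches $\vout$ in every rerouting. It is {\it open} if there are a rerouting $R$ and a vertex set $U_W$, containing $\vin$ but not $\vout$, such that
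\begin{description}
\item[(O1)] no edge of $R_0\cup R$ leaves $U_W$;
\item[(O2)] an idle edge enters $U_W$ if and only if its cost is $1$.
\end{description}
The {\it trivial switch} consists of a single loaded edge $(\vout,\vin)$. It is open, with $R=\emptyset$ and $U_W=\{\vin\}$.

Given disjoint switches $W_{ij}$, for $1\leq i\leq r$ and $1\leq j\leq 2m$, we build the {\it parallel network} as follows.
\begin{itemize}
\item The link $L_{ij}$ runs from $v_{i-1}$ to a new vertex $h_{ij}$. We add the edges $(h_{ij},v_i)$ and $(h_{ij},\vin_{ij})$.
\item Stage $i$ has one more vertex $o_i$. We add the edges $(\vout_{ij},o_i)$ for all $j$, and a single edge $(o_i,v_i)$.
\item For each loaded edge $(u,u')$ we add new edges $(s,u)$ and $(u',t)$. The three edges form a {\it side path}. Let $g$ be the number of side paths.
\item We add $2m$ parallel edges $(v_r,t)$, and $d\geq0$ parallel edges $(s,t)$.
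\end{itemize}
We set $k+1=2m+g+d$. In the background vector, the switch edges have their given costs, one edge $(v_r,t)$ has cost $1$, and all other edges have cost $0$. The network is acyclic. The links, the edges $(h_{ij},v_i)$, the side paths, and the edges $(v_r,t)$ and $(s,t)$ form a flow $J_0\in\J$.

\medskip
\begin{proposition}\label{pr:parallel}
The parallel network is staged, and a link with a closed switch is never detached. If all unmarked links have closed switches, then {\rm (S4)} holds.
\end{proposition}
\medskip
\begin{proof}
Choose one edge in each link of stage $i$. Consider the set consisting of $s$, all vertices built for earlier stages (including $v_{i-1}$), and the vertices of the links of stage $i$ that come before the chosen edges. The edges leaving it are the $2m$ chosen edges, one edge of each side path, and the $d$ edges $(s,t)$. This proves (S1).

Let $J\in\J$. It contains all links. It also contains all edges at $s$ and $t$, since each of these vertices has degree $k+1$. Thus $v_i$ has $2m$ outgoing edges in $J$. Only one of its incoming edges comes from $o_i$, so $J$ contains at least $2m-1$ of the edges $(h_{ij},v_i)$. This gives (S2), and shows that at most one link of each stage is detached. Every path from $h_{ij}$ to a link passes through $v_i$, which completes the proof of (S3).

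Suppose that $(h_{ij},v_i)\notin J$. Then $(h_{ij},\vin_{ij})\in J$. The switch has equally many edges from $s$ and to $t$, so $(\vout_{ij},o_i)\in J$, and hence $(o_i,v_i)\in J$. Comparing flow conservation for $J$ and $J_0$ at each vertex of $W_{ij}$ shows that the edges of $J$ in $W_{ij}$ form a rerouting. If the switch is closed, then $h_{ij}$ reaches $v_i$ through it, and $L_{ij}$ is not detached.

Finally, links of the same stage are never comparable, while links of different stages that are not detached are always comparable. This gives (S4). \qquad
\end{proof}

\medskip
\begin{proposition}\label{pr:equilibrium}
In the parallel network, let $\c$ be a test vector whose edges $e_i$ all lie on links with open switches. Then $\nu(\c)\leq k$.
\end{proposition}
\medskip
\begin{proof}
Call these $r$ links and their switches {\it chosen}. Let $U$ consist of $t$, the vertices of each chosen link that come after $e_i$, and the sets $U_W$ of the chosen switches. We obtain $J\in\J$ from $J_0$ as follows. For each chosen link $L_{ij}$, replace $(h_{ij},v_i)$ by the edges $(h_{ij},\vin_{ij})$, $(\vout_{ij},o_i)$ and $(o_i,v_i)$, and replace the loaded edges of $W_{ij}$ by the rerouting $R$. By (O1), no edge of $J$ leaves $U$. By (O2) and the choice of $U$, every edge of $J$ of cost $1$ enters $U$.

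Let $K$ be the set of all edges of cost $0$ that enter $U$. It consists of $2m-1$ edges $(v_r,t)$, the $d$ edges $(s,t)$, and exactly one edge of each side path. Indeed, no side path leaves $U$ by (O1), and no idle edge belongs to $K$ by (O2). So $|K|=k$.

Delete from $J_0$ the path through the chosen links and the costly edge $(v_r,t)$. What remains is a $k$-flow of cost $0$. Hence any cheapest feasible set $S$ has cost $0$. It has at least $k$ edges entering $U$, so it contains $K$.

Let $\z=\c+\chi_K$. Then (\ref{eq:b1}) holds and $z(S)=k$. Every edge entering $U$ has price $1$, which gives (\ref{eq:b2}). Decompose $J$ into $k+1$ paths. Each enters $U$ exactly once and has no other edge of positive price. Any $k$ of them form a feasible set of price $k$, which gives (\ref{eq:b3}). \qquad
\end{proof}
\medskip

In \cite{cegp} it is proved that $\Phi_\nu\geq\alpha/k$. The following theorem shows that this bound can be too small by a polynomial factor.

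\medskip
\begin{theorem}\label{th:gap}
For every $k\geq4$ there is an acyclic network on which every truthful mechanism, deterministic or randomized, has $\nu$-ratio at least
\[
 \frac{\lfloor (k/4)^{1/3}\rfloor}{16}\cdot\frac{\alpha}{k}.
\]
\end{theorem}
\begin{proof}
Take the parallel network with trivial switches, $r=\lfloor(k/4)^{1/3}\rfloor$, $m=r^2$ and $\ell=n_0$. Since $2m+2rm\leq 4r^3\leq k$, a suitable $d$ gives the required value of $k$. By Propositions \ref{pr:payment} and \ref{pr:equilibrium}, the $\nu$-ratio is at least $rm\ell/(2k)$. By Proposition \ref{pr:alpha}, this is at least $(r/16)\,\alpha/k$. \qquad
\end{proof}
\medskip

For the hardness results we need open and closed switches that are hard to tell apart. Call a CNF formula {\it monotone} if each clause is either {\it positive} (no variable is negated) or {\it negative} (all variables are negated). Satisfiability of monotone formulas is NP-complete \cite{gold}.

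\medskip
\begin{proposition}\label{pr:sat}
From a monotone formula one can construct, in polynomial time, a switch that is open if the formula is satisfiable and closed otherwise.
\end{proposition}
\medskip
\begin{proof}
Number the clauses $1,\ldots,Q$, with the positive ones first. Clause $q$ has a {\it block} of vertices, consisting of $a_q$, $b_q$, and a vertex $u_{qx}$ for each variable $x$ of the clause. The edges are as follows.
\begin{itemize}
\item There are idle edges $(\vin,a_1)$ and $(b_Q,\vout)$ of cost $0$, and idle edges $(b_q,a_{q+1})$ of cost $1$ for $q<Q$.
\item For every $q$ there are loaded edges $(\vin,a_q)$ and $(b_q,\vout)$.
\item For $x$ in a positive clause $q$, there are an idle edge $(a_q,u_{qx})$ of cost $0$ and a loaded edge $(b_q,u_{qx})$.
\item For $x$ in a negative clause $q$, there are a loaded edge $(u_{qx},a_q)$ and an idle edge $(u_{qx},b_q)$ of cost $0$.
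\item For $x$ in a positive clause $q$ and a negative clause $q'$, there is a loaded edge $(u_{qx},u_{q'x})$.
\end{itemize}
This graph is acyclic. A topological order lists $\vin$; then the $b$-, $a$- and $u$-vertices of positive clauses; then the $u$-, $b$- and $a$-vertices of negative clauses; and then $\vout$.

Reverse all loaded edges. The symmetric differences of $R_0$ with the reroutings are exactly the $0/1$ flows of value $1$ from $\vin$ to $\vout$ in this residual graph. Order its vertices as $\vin$, block $1$, \ldots, block $Q$, $\vout$. Each boundary between consecutive parts is crossed forward by exactly one residual edge. A flow of value $1$ must use that edge, and no edge crossing the boundary backward. Inside block $q$, the residual edges form the internally disjoint paths $a_q,u_{qx},b_q$, and the flow uses exactly one of them.

Thus the reroutings correspond to the choices of one variable $x_q$ from each clause. Every rerouting retains all loaded edges joining different parts. Its only idle edge inside block $q$ is $(a_q,u_{qx_q})$ if $q$ is positive, and $(u_{qx_q},b_q)$ if $q$ is negative.

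Suppose that the formula is unsatisfiable. In every rerouting, some variable $x$ is then chosen by both a positive clause $q$ and a negative clause $q'$. Otherwise, setting to true exactly the variables chosen by positive clauses would satisfy the formula. The rerouting contains the path $\vin,a_q,u_{qx},u_{q'x},b_{q'},\vout$, so the switch is closed.

Suppose instead that a satisfying assignment is given. Choose from each clause a variable that satisfies it, and let $R$ be the corresponding rerouting. Let $U_W$ consist of $\vin$, all the $a_q$, and all the $u_{qx}$ with $x$ true. No loaded edge leaves $U_W$. The idle edges of cost $1$ enter $U_W$. Each idle edge of cost $0$ has its tail in $U_W$ or its head outside $U_W$, and those in $R$ have both ends on the same side. So (O1) and (O2) hold. \qquad
\end{proof}
\medskip

The pruning-lifting mechanism is $(k+1)$-competitive for $\nu$. We now show that a polynomial dependence on $k$ cannot be avoided by an efficient mechanism.

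\medskip
\begin{theorem}\label{th:hard}
Let $0<\epsilon<1/3$, and let $k$ be part of the input. Unless $\NPP$, no polynomial time truthful mechanism, deterministic or randomized, is $k^{1/3-\epsilon}$-competitive for $\nu$ on acyclic networks.
\end{theorem}
\medskip
\begin{proof}
Let $\Lambda$ be the language of satisfiable monotone formulas. Malformed strings are read as a fixed unsatisfiable formula. Let $\gamma=\gamma(n)\geq n$ be an integer polynomial that bounds the number of loaded edges in the switch of an $n$-bit formula. Set
\[
 r=\gamma^{\lceil1/\epsilon\rceil},\qquad m=r^2,\qquad k=4r^3\gamma .
\]
Map an array of formulas to the parallel network of their switches. Since $2m+2rm\gamma\leq k$, we can choose $d$ to obtain this value of $k$. Let $\ell$ be $(k+1)r$ times a polynomial upper bound on $n_0$. By Propositions \ref{pr:parallel}, \ref{pr:equilibrium} and \ref{pr:sat}, this is a $\nu$-encoding of $\Lambda$.

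Since $k\leq4r^{3+\epsilon}$, we have $k^{1/3-\epsilon}\leq 2r^{1-2\epsilon}\leq r/64$ for all large $n$. The theorem follows from Proposition \ref{pr:circuits}. \qquad
\end{proof}
\medskip

By Proposition \ref{pr:known}, $\nu$ can be approximated within a factor $k+1$ in polynomial time. The same switches show that the exponent of $k$ is optimal.

\medskip
\begin{theorem}\label{th:approx}
Let $0<\epsilon<1$, and let $k$ be part of the input. It is NP-hard to approximate $\nu(\c)$ within a factor $k^{1-\epsilon}$, even for acyclic networks with costs in $\{0,1\}$.
\end{theorem}
\medskip
\begin{proof}
Given an $n$-bit monotone formula, use its switch for every link of a parallel network. With $\gamma$ as above, take $m=\ell=1$, $r=\gamma^{\lceil1/\epsilon\rceil}$ and $k=4r\gamma$. Let $\c$ be any test vector. If the formula is satisfiable, then $\nu(\c)\leq k$. Otherwise no link is ever detached, so $e_1,\ldots,e_r$ lie on a common path in every $J\in\J$. In that case $\nu(\c)\geq\eta(\c)\geq kr$. For large $n$, we have $k^{1-\epsilon}\leq4r^{1-\epsilon^2}<r$. \qquad
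\end{proof}

\subsection{The Monotone Benchmark Problem}\label{sec:mono}
The exponent $1/3$ above arises because each of the $2r^3$ links has its own side path. For the monotone benchmark no equilibrium prices are needed, and all links in a half of a stage can share one side path. This lets $r$ grow linearly with $k$.

In place of a switch we use an instance of the {\it two disjoint paths problem}. This is a directed graph with distinct terminals $\sigma_1,\tau_1,\sigma_2,\tau_2$. It is {\it solvable} if it has vertex-disjoint paths from $\sigma_1$ to $\tau_1$ and from $\sigma_2$ to $\tau_2$. Deciding this is NP-complete \cite{fhw}. The problem is used in a related way in \cite{rough}, in the study of Braess's paradox.

In the {\it series network}, each half of stage $i$ is carried by its own {\it branch}. A branch has a path $v_{i-1}=u_0,u_1,\ldots,u_m=v_i$, called its {\it spine}, and a side path $s,a_1,b_1,\ldots,a_m,b_m,t$. For each $j=1,\ldots,m$, it also has
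\begin{itemize}
\item a link from $u_{j-1}$ to a new vertex $h_j$, and an edge $(h_j,u_j)$;
\item an instance of the two disjoint paths problem, attached by the edges $(h_j,\sigma_1)$, $(\tau_1,b_j)$, $(a_j,\sigma_2)$ and $(\tau_2,u_j)$.
\end{itemize}
{\it Cell} $j$ of the branch consists of the inner vertices of this link, the vertices $h_j,a_j,b_j,u_j$, and the vertices of the instance. We add four parallel edges $(v_r,t)$ and $d\geq0$ edges $(s,t)$, and set $k+1=2r+4+d$. The background vector is zero. The edges that meet no instance form a flow $J_0\in\J$.

\medskip
\begin{proposition}\label{pr:series}
{\rm (a)} The series network is staged.

{\rm (b)} If no unmarked link has a solvable instance, then {\rm (S4)} holds.

{\rm (c)} If the edges $e_i$ of a test vector $\c$ all lie on links with solvable instances, then $\eta(\c)\leq k$.
\end{proposition}
\medskip
\begin{proof}
(a) Choose a link edge in each branch of stage $i$. Form a vertex set from $s$ and all vertices built for earlier stages, including $v_{i-1}$. In each of the two branches, add the cells before the chosen link and the vertices of that link before the chosen edge. If the chosen link is the $j$th of its branch, then three edges of the branch leave the set: the chosen edge, the spine edge $(u_{j-1},u_j)$, and the side path edge entering $a_j$. The only other edges leaving the set are the $d$ edges $(s,t)$ and one edge of each of the other $2r-2$ side paths. The total is $k+1$, which proves (S1).

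These cuts, together with the $k+1$ edges entering $t$, show that every $J\in\J$ contains all spines, all edges entering an $a_j$, and all edges leaving a $b_j$. In particular, (S2) holds.

The last vertex of a detached link reaches no vertex of its spine. The link therefore precedes no other link. Moreover, in a decomposition of $J$ into $k+1$ paths, the path through it ends with the edge $(b_m,t)$ of its branch. Two detached links of one branch would thus lie on the same path, and one would precede the other. So each branch has at most one detached link, which proves (S3).

(b) Suppose that $h_j$ does not reach $u_j$ in some $J\in\J$. Consider the set consisting of $h_j$, $a_j$, $b_j$ and the vertices of the instance. Two edges enter it, at $h_j$ and at $a_j$, and both are in $J$. Since $(h_j,u_j)\notin J$, the edges of $J$ leaving it are $(\tau_2,u_j)$ and the edge out of $b_j$. In a path decomposition of $J$, the path entering at $h_j$ must therefore run through $\sigma_1,\ldots,\tau_1,b_j$. The path entering at $a_j$ must run through $\sigma_2,\ldots,\tau_2,u_j$. A common vertex of these two segments would let $h_j$ reach $u_j$. Hence the instance is solvable.

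For an unmarked link, then, $h_j$ reaches $u_j$ in every $J\in\J$, and the link is never detached. Two unmarked links are comparable in every $J\in\J$ if they lie in the same branch or in different stages. Links in different branches of one stage are never comparable. This proves (S4).

(c) Start from $J_0$. For each link containing an $e_i$, replace the edges $(h_j,u_j)$ and $(a_j,b_j)$ by vertex-disjoint paths from $h_j$ to $b_j$ and from $a_j$ to $u_j$ through the instance. The result is a flow $J\in\J$. In $J$, the only continuation from $e_i$ follows its link, passes through the instance, and then follows the side path to $t$. So no path of $J$ contains two of the $e_i$, and $\delta(\c)\leq1$. \qquad
\end{proof}
\medskip

We conclude by showing that, for the monotone benchmark, the upper bound in (\ref{eq:chain}) and the competitiveness of pruning-lifting are both optimal up to a constant factor. By Proposition \ref{pr:envelope}, part (a) remains true when $\eta$ is replaced by any nondecreasing lower bound on $\nu$, such as the bound of \cite{ah}. Hence no analysis that compares payments with such a bound can improve the estimate $\Phi_\nu\leq(k+1)\alpha/k$ for all networks by more than a constant factor.

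\medskip
\begin{theorem}\label{th:mono}
Fix $k\geq5$.
\begin{description}
\item[(a)] There is an acyclic network on which every truthful mechanism, deterministic or randomized, has $\eta$-ratio at least $\frac{k-4}{32}\cdot\frac{\alpha}{k}$.
\item[(b)] Unless $\NPP$, no polynomial time truthful mechanism, deterministic or randomized, is $\frac{k-4}{128}$-competitive for $\eta$ on all networks.
\end{description}
\end{theorem}
\medskip
\begin{proof}
Let $r=\lfloor(k-3)/2\rfloor\geq(k-4)/2$, $m=r^2$ and $d=k-3-2r$.

(a) Take the series network with $\ell=n_0$ in which every instance consists of the two edges $(\sigma_1,\tau_1)$ and $(\sigma_2,\tau_2)$. It is acyclic. By Propositions \ref{pr:payment} and \ref{pr:series}, the $\eta$-ratio is at least $rm\ell/(2k)$. By Proposition \ref{pr:alpha}, this is at least $(r/16)\,\alpha/k$.

(b) Let $\Lambda$ be the language of solvable instances, with malformed strings read as a fixed unsolvable instance. Map an array of $n$-bit instances to its series network, with $\ell$ equal to $(k+1)r$ times a polynomial upper bound on $n_0$. By Proposition \ref{pr:series}, this is an $\eta$-encoding of $\Lambda$. Since $(k-4)/128\leq r/64$, the claim follows from Proposition \ref{pr:circuits}. \qquad
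\end{proof}

\end{document}
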